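# Almost global finite-time pose tracking without persistent excitation: a spherical robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one feedback law under which a spherical robot with three rotors tracks position and orientation simultaneously. The law applies to every reference that obeys the rolling constraint, has angular velocity below a given bound, and has angular acceleration with a given modulus of continuity. No persistence of excitation is required. The feedback is dynamic, continuous and time-periodic, and it uses the exact model. The zero error is uniformly stable, and it is reached in finite time from every initial state whose orientation error is not a half-turn. Two converse results show that the modulus of continuity cannot be replaced by a bound on the acceleration, and that no continuously differentiable feedback of the same form achieves even stable asymptotic tracking of the whole class.

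## 1. Introduction

A nonholonomic system has fewer independent velocities than configuration variables, and the difficulty of tracking a reference depends on how that reference moves. Along a sufficiently exciting reference the linearization is controllable, and linear methods apply (Walsh et al., 1994). At rest, continuous time-invariant feedback cannot give asymptotic stability (Brockett, 1983). Lizárraga (2004) showed, for a broad class of systems, that no continuous feedback stabilizes all feasible references. We ask which families of references one feedback can handle in the case of a *spherical robot*.

The robot is a shell that rolls on a plane and is driven by three internal rotors. Its pose lies in $SO(3)\times\mathbb R^2$. Gajbhiye and Banavar (2015) gave two geometric laws for it, one for local asymptotic tracking of orientation and one for local asymptotic tracking of position. Karimpour et al. (2012) treated finite-time stabilization of position and of orientation as separate objectives. Madhushani et al. (2017) obtained robust, semiglobal, locally exponential tracking of position, and Kosaraju et al. (2017) considered position together with a line of sight.

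For the full pose of the kinematic rolling sphere, Das and Mukherjee (2004) and Oriolo and Vendittelli (2005) stabilize a fixed target. The closest work to ours is the transverse function method of Morin and Samson (2003, 2008). It tracks arbitrary pose references up to a small prescribed error, while convergence to zero requires further conditions on the reference. For an equilibrium, local finite-time stabilization by continuous periodic feedback is due to Coron (1995); see d'Andréa-Novel et al. (2019) for explicit designs. More recently, Grushkovskaya et al. (2026) obtained hyperexponential convergence to a neighborhood of an equilibrium for general controllable driftless systems.

This paper makes three contributions.

1. Fix a bound on the reference angular velocity and a modulus of continuity for the reference angular acceleration. One continuous feedback then tracks the full pose exactly after a finite time, for all such feasible references and all initial errors except half-turns (Theorem 1). References may stop, restart or roll along straight lines.
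2. If the angular acceleration is only required to be continuous and bounded, no causal law is both convergent and uniformly stable, where stability includes the acceleration error (Theorem 2).
3. No periodic $C^1$ feedback of the same form is convergent and uniformly stable on any of these classes (Theorem 3).

We know of no earlier exact tracking law for the full pose that covers such a class without an excitation condition.

Two known ideas are used in the design. The first is to define a Lyapunov function implicitly as a time scale, which is the controllability function method of Korobov (1979); see also Polyakov et al. (2015). The second is to generate bracket motion by sinusoids with state-dependent amplitude (Murray and Sastry, 1993; M'Closkey and Murray, 1997). We add a corrected position error that removes the leading effect of the reference, and a sequence of dyadic frequencies that dominates what remains.

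Section 2 describes the robot and its error dynamics. Section 3 constructs the control law and proves the tracking theorem. Section 4 contains the converse results, and Section 5 discusses the limitations.

## 2. Description of the spherical robot

We use the model of Gajbhiye and Banavar (2015). A balanced shell of radius $r$ rolls without slipping on a horizontal plane and is free to spin about the vertical. It carries three identical rotors on orthogonal axes. The notation is as follows.

- $e_3$ is the vertical unit vector. We identify $\mathbb R^2$ with $e_3^\perp$ and put $P=I-e_3e_3^T$.
- $x\in\mathbb R^2$ is the contact position, $R\in SO(3)$ is the orientation, and $\Gamma=R^Te_3$.
- $\Omega$ and $\omega=R\Omega$ are the body and inertial angular velocities.
- $\dot\Theta$ and $u$ are the vectors of rotor speeds and rotor torques.
- $m_T$ is the total mass, $J>0$ is the axial inertia of a rotor, and $\mathbb I>0$ is the inertia matrix of the robot without the axial rotor inertias.
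- $\widehat{a}$ is the matrix of $b\mapsto a\times b$, and $(\cdot)^\vee$ is the inverse of the hat map.

### 2.1 Dynamics of the robot

The kinematics are

$$\dot R=\widehat\omega R,\qquad \dot x=r\,\omega\times e_3. \tag{1}$$

With $M=\mathbb I+m_Tr^2(I-\Gamma\Gamma^T)$, the reduced equations are

$$M\dot\Omega=(\mathbb I\Omega+J\dot\Theta)\times\Omega-u,\qquad J(\dot\Omega+\ddot\Theta)=u.$$

They conserve the momentum $R\big(M\Omega+J(\Omega+\dot\Theta)\big)$. Hence the rotor speeds are bounded whenever $\omega$ is bounded. The torque

$$u=(\mathbb I\Omega+J\dot\Theta)\times\Omega-MR^Ta \tag{2}$$

gives $\dot\omega=a$ for any commanded acceleration $a$.

### 2.2 References and tracking errors

A *reference* is a solution $(R_d,x_d)$ of (1) on $[0,\infty)$ whose angular velocity $\omega_d$ is $C^1$. Put $\alpha=\dot\omega_d$. Let $L>0$, and let $\mu:(0,\infty)\to(0,\infty)$ be concave and nondecreasing. The class $\mathcal R(L,\mu)$ consists of the references satisfying

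$$|\omega_d(t)|\le L,\qquad |\alpha(t+h)-\alpha(t)|\le\mu(h)\qquad(t\ge0,\ h>0).$$

In this class $|\alpha|\le 2L+\mu(1)$. The function $\mu$ is a modulus of continuity when $\mu(0+)=0$. For example, a linear $\mu$ describes references with bounded jerk.

Define the errors

$$y=r^{-1}e_3\times(x-x_d),\qquad Q=RR_d^T,\qquad v=\omega-\omega_d .$$

Then $\dot y=Pv$. Suppose that $Q$ is not a half-turn, that is, $\operatorname{tr}Q\ne-1$. We describe it by

$$\eta=\frac{2(Q-Q^T)^\vee}{1+\operatorname{tr}Q}.$$

This is twice the Gibbs vector, and it maps the set of such rotations diffeomorphically onto $\mathbb R^3$.

If $(q_0,q)$ is a unit quaternion of $Q$, then $\eta=2q/q_0$, $\dot q_0=-\frac12v\cdot q$ and $\dot q=\frac12q_0v+\frac12(\omega+\omega_d)\times q$. Therefore

$$\dot\eta=\omega_d\times\eta+\big(I-\tfrac12\widehat\eta+\tfrac14\eta\eta^T\big)v .$$

Inverting the matrix gives

$$v=B(\eta)\xi,\qquad \xi=\dot\eta-\omega_d\times\eta,\qquad B(\eta)=\frac{I+\frac12\widehat\eta}{1+\frac14|\eta|^2},\qquad \|B\|\le1. \tag{3}$$

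Consequently the acceleration

$$a=\alpha+\big(DB(\eta)\dot\eta\big)\xi+B(\eta)\big(w-\alpha\times\eta-\omega_d\times\dot\eta\big) \tag{4}$$

produces $\ddot\eta=w$, where $w$ is a new input. Multiplying (3) by $1+\frac14|\eta|^2$, we also obtain the exact identity

$$v=\dot\eta-\omega_d\times\eta+\tfrac12\eta\times\dot\eta+\rho,\qquad \rho=-\tfrac12\eta\times(\omega_d\times\eta)-\tfrac14|\eta|^2v. \tag{5}$$

### Remarks on controllability

By (5),

$$\frac{d}{dt}(y-P\eta)=P\big(-\omega_d\times\eta+\tfrac12\eta\times\dot\eta+\rho\big).$$

If $\omega_d$ stays on a fixed horizontal axis, the component of $y-P\eta$ along that axis is conserved to first order. The linearization is thus uncontrollable at rest and during straight rolling without spin.

The term $\eta\times\dot\eta$ is available for every reference. However, it is quadratic in the error, and the linear term $\omega_d\times\eta$ may overwhelm it. The design below removes the linear term by integrating it by parts twice.

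## 3. Pose trajectory tracking

Throughout this section $\mu(0+)=0$. The controller has two states $X_1,X_2\in\mathbb R^3$, with $\dot X_1=X_2$ and $\dot X_2=\eta$. Put $X_3=\eta$, $X_4=\dot\eta$ and $X=(X_1,\dots,X_4)$. The error system is

$$\dot X=NX+bw,\qquad \dot y=Pv, \tag{6}$$

where $N$ is the $4\times4$ upper shift matrix and $b=(0,0,0,1)^T$. These matrices act blockwise on $(\mathbb R^3)^4$. The corrected position error is

$$\zeta=y-P\big(X_3-\omega_d\times X_2+\alpha\times X_1\big). \tag{7}$$

We first define an error function and a control at each time scale $h>0$. The state will then select $h$.

**Amplitude.** Let

$$A(h)=\Big(\frac1h\int_0^h\mu(\sigma)\,d\sigma\Big)^{1/2}.$$

Concavity and monotonicity of $\mu$ give $A^2\le\mu\le2A^2$. The function $A$ is $C^1$ and tends to zero with $h$, and

$$\gamma:=\frac hA\frac{dA}{dh}=\frac{\mu-A^2}{2A^2}\in[0,\tfrac12].$$

**Gains.** Put $K=(1,4,6,4)$, $E=N-bK$ and $D=\operatorname{diag}(4,3,2,1)$. Fix a symmetric matrix $S$ such that

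$$SE+E^TS\le-S,\qquad SD+DS\ge S,\qquad S\ge5000\,I. \tag{8}$$

An explicit choice is given in the Appendix. We write $|Y|_S^2=Y^TSY$.

**Oscillation.** Let $\chi(\sigma)=\big(\max\{1-\sigma^2,0\}\big)^2$, $\lambda_j=2^jh$ and $\chi_j=\chi(\log_2\lambda_j)$. Define

$$c_n(t,h)=\sum_{j\ge0}\chi_j\,(i\lambda_j)^{n-1}e^{i2^jt}\quad(1\le n\le5),\qquad F(t,h)=12\sum_{j\ge0}\chi_j\chi_{j+1}\lambda_j^4\sin(2^jt).$$

At most two consecutive $\chi_j$ are nonzero, and for those indices $\frac12<\lambda_j<2$. Thus $c_n$ and $F$ are $C^1$ and $2\pi$-periodic in $t$. They are bounded, and so are $h\partial_hc_n$ and $h\partial_hF$.

For $s\in\mathbb R^2$ with $|s|\le1$, put

$$Z_n=(\operatorname{Re}c_n)\,s\times e_3+(\operatorname{Im}c_n)\,e_3,\qquad Z=(Z_1,\dots,Z_4).$$

Since $|c_n|\le2^n$, we have $|Z|\le20$. Multiplying out the sums gives

$$\kappa:=\operatorname{Im}(\overline{c_3}\,c_4)=\kappa_0+12\sum_j\chi_j\chi_{j+1}\lambda_j^5\cos(2^jt),\qquad \kappa_0:=\sum_j\chi_j^2\lambda_j^5 .$$

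For $h\le1$, some $j\ge0$ has $|\log_2\lambda_j|\le\frac12$, so $\kappa_0\ge(9/16)^22^{-5/2}$. With $s$ held fixed, it follows that

$$h\partial_tZ_n=Z_{n+1},\qquad Z_3\times Z_4=-\kappa s,\qquad h\partial_tF=\kappa-\kappa_0,\qquad \kappa_0\ge\tfrac1{20}. \tag{9}$$

**Error function.** For a parameter $\varepsilon\in(0,1)$, introduce the scaled variables

$$\bar X_n=\frac{X_n}{A\,h^{5-n}},\qquad \bar\zeta=\frac{\zeta}{A^2h^4},\qquad s=\frac{\bar\zeta}{\sqrt{1+|\bar\zeta|^2}},\qquad Y=\bar X-\varepsilon Z .$$

Here $s$ is the gradient of $\Phi(\bar\zeta)=\sqrt{1+|\bar\zeta|^2}-1$, and it is $1$-Lipschitz in $\bar\zeta$. The error function and the control at scale $h$ are

$$U(t,h,X,\zeta)=|Y|_S^2+\Phi(\bar\zeta)+\tfrac12\varepsilon^2F|s|^2,\qquad W(t,h,X,\zeta)=A(h)\,(\varepsilon Z_5-KY).$$

Below, $C$ and the constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $\varepsilon$, $L$ or $\mu$. We take $\varepsilon$ below an absolute constant, which is reduced finitely many times in the proofs. We then choose $h_0\in(0,1]$ such that

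$$Lh_0\le\varepsilon^3,\qquad A(h_0)\le\varepsilon^3 . \tag{10}$$

It follows that $\mu(h)\le2\varepsilon^3A(h)$ for $h\le h_0$.

For small $\varepsilon$ we have $\varepsilon|Z|_S\le\frac14$ and $\frac12\varepsilon^2|F|\le\frac18$. Hence

$$U\le1\ \Rightarrow\ |\bar X|_S<2,\ |\bar\zeta|<2;\qquad\quad |\bar X|_S\le\tfrac14,\ |\bar\zeta|\le\tfrac14\ \Rightarrow\ U<1. \tag{11}$$

**Feedback.** For $(X,\zeta)\ne0$, let $H(t,X,\zeta)$ be the solution $h\in(0,h_0]$ of $U=1$, and let $H=h_0$ if there is none. Lemma 1 shows that this is well defined. The control is

$$w=k(t,X,\zeta):=W\big(t,H(t,X,\zeta),X,\zeta\big),\qquad k(t,0,0)=0. \tag{12}$$

It uses only the current values of $R_d$, $x_d$, $\omega_d$ and $\alpha$. Let $\mathcal B$ denote the set of $X$ for which $|\bar X|_S\le2$ at the scale $h_0$.

**Lemma 1.** *The following hold for sufficiently small $\varepsilon$.*

*(a) Fix $t$ and $X$. Let $\zeta(h)$ be a $C^1$ function on $(0,h_0]$ with $h|d\zeta/dh|\le\mu(h)|X_1|$, and assume that $X\neq0$ or $\zeta\not\equiv0$. Then $\tilde U(h)=U(t,h,X,\zeta(h))$ tends to infinity as $h\to0$, and*

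$$-C\le h\,\frac{d\tilde U}{dh}\le-\frac12\qquad\text{wherever }\tilde U=1. \tag{13}$$

*Thus either $\tilde U>1$ throughout $(0,h_0]$, or $\tilde U-1$ has exactly one zero, is positive to its left and is negative to its right.*

*(b) The feedback $k$ is continuous and $2\pi$-periodic in $t$, and it is locally Lipschitz where $(X,\zeta)\ne0$. For $X\in\mathcal B$ and all $\zeta_1,\zeta_2\in\mathbb R^2$,*

$$|X_1|\,\big|k(t,X,\zeta_1)-k(t,X,\zeta_2)\big|\le C|\zeta_1-\zeta_2|. \tag{14}$$

*Proof:* See the Appendix. ∎

**Theorem 1.** *Let $\mu(0+)=0$, let $\varepsilon$ be sufficiently small, and let $h_0$ satisfy (10). Apply the torque defined by (2), (4) and (12). Take any reference in $\mathcal R(L,\mu)$, any initial time $t_0\ge0$, and any initial state of the robot and controller with $\operatorname{tr}Q\ne-1$. Then:*

1. *The forward solution is unique, exists for all $t\ge t_0$, and keeps $\operatorname{tr}Q\ne-1$. Along it, the torque and the rotor speeds are continuous and bounded.*
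2. *There is a finite $T$ such that*
$$R=R_d,\qquad x=x_d,\qquad \omega=\omega_d,\qquad X_1=X_2=0\qquad\text{for all }t\ge t_0+T.$$
*The time $T$ is bounded on bounded sets of initial errors $(X,y)$, uniformly in $t_0$ and in the reference.*
3. *For every $\nu>0$ there is $\delta>0$, independent of $t_0$ and of the reference, such that $|X(t_0)|+|y(t_0)|\le\delta$ implies $|X|+|y|+|v|+|\dot v|\le\nu$ for all $t\ge t_0$.*

*Proof:* The closed loop (6) has a continuous right-hand side, so solutions exist. Consider any maximal forward solution.

*Step 1: $X$ enters $\mathcal B$.* Use the scale $h_0$. If $|\bar X|_S\ge2$, then $U>1$ by (11), and so $H=h_0$ by Lemma 1(a). In this region $h_0\dot{\bar X}=E\bar X+\varepsilon b(Z_5+KZ)$, and (8) gives

$$h_0\frac d{dt}|\bar X|_S^2\le-|\bar X|_S^2+O(\varepsilon)|\bar X|_S\le-\tfrac12|\bar X|_S^2 .$$

Hence $X$ is bounded. By (3), $v$ and $\dot y$ are bounded, so the solution exists for all $t\ge t_0$ and never reaches a half-turn. Moreover, $X$ enters $\mathcal B$ at a first time $t_1\ge t_0$ and stays there.

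*Step 2: a differentiable substitute for $\zeta$.* The acceleration $\alpha$ need not be differentiable. In the analysis only, we replace it by

$$g(t,h)=\frac1h\int_t^{t+h}\alpha(\sigma)\,d\sigma .$$

This function is $C^1$, with $h\partial_tg=\alpha(t+h)-\alpha(t)$ and $h\partial_hg=\alpha(t+h)-g$. Therefore

$$|g-\alpha|\le\mu(h),\qquad h|\partial_tg|\le\mu(h),\qquad h|\partial_hg|\le\mu(h). \tag{15}$$

Along the solution, let $\tilde\zeta(t,h)$ be the expression (7) with $g$ in place of $\alpha$, and put

$$\tilde U(t,h)=U\big(t,h,X(t),\tilde\zeta(t,h)\big).$$

Both are $C^1$ in $(t,h)$. From (5) and (6),

$$\partial_t\tilde\zeta=P\big(\tfrac12X_3\times X_4+\rho+(\alpha-g)\times X_2-\partial_tg\times X_1\big). \tag{16}$$

Let $t\ge t_1$ and $(X,y)(t)\ne0$. By (15), Lemma 1(a) applies to $\tilde U(t,\cdot)$. Let $\ell(t)$ be the zero of $\tilde U(t,\cdot)-1$ in $(0,h_0]$, or $h_0$ if there is none. In either case, at $h=\ell(t)$ we have

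$$\tilde U\ge1,\qquad |\bar X|_S\le2,\qquad H\big(t,X,\tilde\zeta(t,\ell)\big)=\ell .$$

The last equality follows from Lemma 1(a) applied to the constant $\tilde\zeta(t,\ell)$. Since $|\zeta-\tilde\zeta(t,\ell)|\le\mu(\ell)|X_1|$, inequality (14) shows that the control actually applied is

$$w=W\big(t,\ell,X,\tilde\zeta(t,\ell)\big)+O\big(\varepsilon^3A(\ell)\big). \tag{17}$$

If $X_1=0$, then $\zeta=\tilde\zeta$ and (17) holds without the remainder.

*Step 3: decrease at the selected scale.* We show that, at such times,

$$h\,\partial_t\tilde U(t,h)\le-\frac{\varepsilon^2}{200}\qquad\text{at }h=\ell(t). \tag{18}$$

Form the scaled variables from $X$ and $\tilde\zeta$. A prime denotes $h\partial_t$ with $h$ held fixed, evaluated at $h=\ell(t)$.

We have $X_n=O(Ah^{5-n})$ and $Y=O(1)$. By (3), (5) and (10),

$$|\rho|\le|\eta|^2\big(\tfrac12L+\tfrac14|X_4|+\tfrac14L|\eta|\big)=O(\varepsilon^3A^2h^3).$$

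By (15), the last two terms of (16) are $O(\mu(h)Ah^3)$, which is also $O(\varepsilon^3A^2h^3)$. Hence

$$\bar\zeta'=\tfrac12P(\bar X_3\times\bar X_4)+O(\varepsilon^3).$$

In particular, $s'=O(|Y|^2+\varepsilon^2)$. Equations (6), (9) and (17) now give

$$Y'=EY+O(\varepsilon|s'|+\varepsilon^3)=EY+O(\varepsilon|Y|^2+\varepsilon^3).$$

We differentiate the three terms of $U$, using (8), (9), $\bar X=Y+\varepsilon Z$ and $|Z|\le20$:

$$\begin{aligned}
(|Y|_S^2)'&\le-|Y|_S^2+O(\varepsilon|Y|^2+\varepsilon^3),\\
\Phi(\bar\zeta)'=s\cdot\bar\zeta'&\le-\tfrac12\varepsilon^2\kappa|s|^2+10\varepsilon|s||Y|+\tfrac14|Y|^2+O(\varepsilon^3),\\
\big(\tfrac12\varepsilon^2F|s|^2\big)'&=\tfrac12\varepsilon^2(\kappa-\kappa_0)|s|^2+O(\varepsilon^2|Y|^2+\varepsilon^4).
\end{aligned}$$

The terms containing $\kappa$ cancel in the sum. Also,

$$10\varepsilon|s||Y|\le\tfrac1{80}\varepsilon^2|s|^2+2000|Y|^2.$$

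Since $\kappa_0\ge\frac1{20}$ and $S\ge5000I$, for small $\varepsilon$ we obtain

$$\tilde U'\le-\tfrac14|Y|_S^2-\tfrac1{80}\varepsilon^2|s|^2+O(\varepsilon^3).$$

Because $\tilde U\ge1$, either $|Y|_S^2\ge\frac13$ or $\Phi\ge\frac13$. In the second case $|s|^2=1-(1+\Phi)^{-2}\ge\frac7{16}$. As $\frac7{1280}>\frac1{200}$, inequality (18) follows in both cases for small $\varepsilon$.

*Step 4: convergence in finite time.* Whenever $t\ge t_1$ and $\tilde U(t,h_0)\ge1$, the error is nonzero and $\ell=h_0$. By (18), $\tilde U(t,h_0)$ then decreases at a rate of at least $\varepsilon^2/(200h_0)$. Thus there is a least $t_2\ge t_1$ such that $\tilde U(t,h_0)<1$ for all $t>t_2$.

Consider an open interval after $t_2$ on which $(X,y)\ne0$. There $0<\ell<h_0$ and $\tilde U(t,\ell(t))=1$. The implicit function theorem, (13) and (18) give

$$\dot\ell=-\frac{h\partial_t\tilde U}{h\partial_h\tilde U}\le-\frac{\varepsilon^2}{200C}. \tag{19}$$

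The error therefore reaches zero no later than $t_2+200Ch_0/\varepsilon^2$. The estimates for $t_1-t_0$, $y(t_1)$, $\tilde U(t_1,h_0)$ and $t_2-t_1$ are uniform over the references and over bounded sets of initial errors.

Suppose that the error vanishes at a time $t_3$ and is nonzero on $(t_3,t_4)$. Necessarily $t_3\ge t_2$. For each fixed $h$, (11) gives $\tilde U(t,h)<1$ for $t$ near $t_3$. Hence $\ell(t)\to0$ as $t\downarrow t_3$. This is impossible, because $\ell$ is positive and decreasing on $(t_3,t_4)$. So the error remains zero once it vanishes, which proves assertion 2.

Away from zero error, the closed loop is locally Lipschitz in the state, so the forward solution is unique. The functions $\omega$ and $a$ are continuous and bounded. Conservation of momentum and (2) complete the proof of assertion 1.

*Step 5: stability.* Fix $h\le h_0$. If the initial error is nonzero and small enough, then $\tilde U(t_0,h)<1$ by (11). The required smallness does not depend on the reference or on $t_0$, since $|\omega_d|\le L$ and $|g|\le2L+\mu(1)$.

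Lemma 1(a) gives $\ell(t_0)<h$ and $\tilde U(t_0,h_0)<1$, so $t_1=t_2=t_0$. By (19), $\ell<h$ until the error vanishes. By (11) and (17), the quantities $X$, $\tilde\zeta(t,\ell)$ and $w$ are $O(A(h))$ during that time. It follows from (3), (4) and the definition of $\tilde\zeta$ that $|y|+|v|+|\dot v|$ is at most $A(h)$ times a constant depending only on $L$ and $\mu$. Since $A(h)\to0$ as $h\to0$, assertion 3 follows. ∎

**Corollary 1.** *Theorem 1 applies, for suitable $L$ and $\mu$, to each of the following objectives:*

- *(i) any orientation reference with bounded angular velocity and uniformly continuous angular acceleration;*
- *(ii) any position reference with bounded velocity and uniformly continuous acceleration;*
- *(iii) any fixed pose, or a fixed position with a prescribed body axis held vertical and a constant spin about it.*

*Proof:* In (i), define $x_d$ by (1). In (ii), take $\omega_d=r^{-1}e_3\times\dot x_d$ and any $R_d(0)$. In (iii), take $\omega_d$ to be a constant multiple of $e_3$ and choose $R_d(0)$ accordingly. In each case $\alpha$ is bounded and uniformly continuous, so it has a concave modulus of continuity. ∎

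**Remark on the excluded orientations.** The argument of Bhat and Bernstein (2000) shows that no initial state can be added to this domain of attraction by a stabilizing feedback whose solutions depend continuously on the initial data. Indeed, suppose one state with a half-turn error were added. The domain would then contain the full circle of rotations about that axis, with the other errors fixed. Stability and compactness would carry this loop into a small ball at a common time. But the loop is not contractible in $SO(3)$.

## 4. Limits of pose tracking

We now show that neither the regularity assumption on the references nor the nonsmoothness of the feedback can be removed. As in Lizárraga (2004), the reference is chosen in response to the controller. Here the choice rests on an exact identity.

Write $Q=\exp\widehat\vartheta$ with $|\vartheta|<\pi$, and let $\Lambda=\sum_{m\ge0}\widehat\vartheta^{\,m}/(m+1)!$. Then

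$$\Lambda\dot\vartheta=(\dot QQ^T)^\vee=\omega-Q\omega_d=v-\Lambda\widehat\vartheta\,\omega_d .$$

The power series for the inverse has the form $\Lambda^{-1}=I+\widehat\vartheta\,\Psi(\vartheta)$, where $\Psi$ is analytic and $\Psi(0)=-\frac12I$. Therefore

$$\dot\vartheta=v+\vartheta\times(\Psi v-\omega_d),\qquad \frac d{dt}(y-P\vartheta)=P\big(\vartheta\times(\omega_d-\Psi v)\big). \tag{20}$$

A reference with $\omega_d=\Psi(\vartheta)v$ thus keeps $y-P\vartheta$ constant.

By a *tracking law* we mean any rule that assigns a motion to each reference in $\mathcal R(L,\mu)$ and each initial state with small error. The motion is defined on $[0,\infty)$, satisfies (1), and has locally Lipschitz $\omega$. We call the law

- *causal* if references that agree on $[0,t]$ produce, from the same initial state, motions that agree on $[0,t]$;
- *stable* if for every $\nu>0$ there is $\delta>0$ such that, for all references in the class, $|y|+|\vartheta|+|v|\le\delta$ at time $0$ implies $|y|+|\vartheta|+|v|+|\dot v|\le\nu$ almost everywhere;
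- *convergent* if there is $\delta>0$ such that $(y,\vartheta)\to0$ for all references in the class and all initial errors of size at most $\delta$.

The bound on $\dot v$ expresses that small errors call only for small corrections to the reference acceleration.

**Theorem 2.** *A causal, stable and convergent tracking law for $\mathcal R(L,\mu)$ exists if and only if $\mu(0+)=0$.*

*Proof:* If $\mu(0+)=0$, use Theorem 1 with $X_1(0)=X_2(0)=0$.

Suppose that $\mu(0+)>0$ and that a causal stable law is given. Put $\beta=\min\{L/3,\mu(0+)/4\}$. Fix the initial reference pose, and start with

$$\omega_d=0,\qquad \vartheta=v=0,\qquad y=y_0\ne0.$$

Define $\psi(t)=\Psi(\vartheta(t))v(t)$ for $t\ge0$, and $\psi=0$ for $t<0$. If $y_0$ is small enough, stability guarantees for every such reference that $|\vartheta|\le1$, that $|\psi|\le\beta$, and that $\psi$ is $\beta$-Lipschitz.

Let $d(t)=d_0e^{-t}$ with $d_0=\min\{\frac12,|y_0|/(4\beta)\}$. We construct a reference satisfying

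$$\omega_d(t)=\frac1{d(t)}\int_{t-2d(t)}^{t-d(t)}\psi(\tau)\,d\tau=\int_1^2\psi\big(t-\sigma d(t)\big)\,d\sigma. \tag{21}$$

Given the bounds on $\psi$, the first expression shows that $\omega_d$ is $C^1$. The second shows that $|\omega_d|\le\beta$ and $|\alpha|\le2\beta$.

Put $\tau_0=0$, and define $\tau_{n+1}$ by $\tau_{n+1}-d(\tau_{n+1})=\tau_n$. This sequence increases to infinity, because a finite limit would be a zero of $d$. Formula (21) gives $\omega_d=0$ on $[0,\tau_1]$.

Suppose that the reference has been constructed on $[0,\tau_n]$. Extend it temporarily by $\alpha(t)=\alpha(\tau_n)e^{-(t-\tau_n)}$. The extension has $|\omega_d|\le3\beta$ and $|\alpha|\le2\beta$, so it belongs to $\mathcal R(L,\mu)$. By causality, the resulting $\psi$ on $[0,\tau_n]$ does not depend on the extension, and it obeys the bounds above. Formula (21) then continues the reference to $[0,\tau_{n+1}]$.

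This induction yields a reference in the class that satisfies (21) at all times. For it, $|\omega_d-\psi|\le2\beta d(t)$. By (20),

$$|y(t)-P\vartheta(t)-y_0|\le2\beta d_0\le\tfrac12|y_0|.$$

Thus $|y|+|\vartheta|\ge\frac12|y_0|$ for all $t$. Since $y_0$ can be arbitrarily small, the law is not convergent. ∎

Next consider a feedback with a finite-dimensional internal state $p$. Put $e=(y,\vartheta,v,p)$, and suppose that the closed loop has the form

$$\dot v=f(t,e,R_d,\omega_d,\alpha),\qquad \dot p=f_p(t,e,R_d,\omega_d,\alpha), \tag{22}$$

where $(f,f_p)$ is periodic in $t$. The feedback of Section 3 has this form, with continuous $f$ and $f_p$.

**Theorem 3.** *Fix any class $\mathcal R(L,\mu)$. Suppose that $f$ and $f_p$ are $C^1$ in a neighborhood of $\{e=0\}$, and that $e=0$ is stable uniformly in the initial time and in the reference. Then, for every sufficiently small $y_0\ne0$, the class contains a reference along which the solution from $e(0)=(y_0,0,0,0)$ satisfies $y-P\vartheta\equiv y_0$. In particular, the pose error does not converge to zero.*

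*Proof:* Put $\beta=\frac12\min\{L,\mu(1)\}$. Since $\mu(h)\ge\mu(1)\min\{1,h\}$, a reference belongs to the class whenever

$$|\omega_d|\le2\beta,\qquad |\alpha|\le\beta,\qquad \alpha\text{ is }\beta\text{-Lipschitz}. \tag{23}$$

This includes $\omega_d(t)=\omega_0+\alpha_0\sin(t-t_0)$ for all $|\omega_0|,|\alpha_0|\le\beta$. By stability, a zero initial error remains zero. Hence $f$ and $f_p$ vanish at $e=0$ on the set

$$\mathcal K=\{(t,R_d,\omega_d,\alpha):|\omega_d|\le\beta,\ |\alpha|\le\beta\},$$

which is compact modulo the period.

Consider the following equation for $\alpha$, in which $\dot\vartheta$ is given by (20):

$$\alpha=\big(D\Psi(\vartheta)\dot\vartheta\big)v+\Psi(\vartheta)f(t,e,R_d,\omega_d,\alpha). \tag{24}$$

The right-hand side is $C^1$. At $e=0$ it vanishes on $\mathcal K$, together with its derivative in $\alpha$. For small $e$ it is therefore a contraction of the ball $|\alpha|\le\beta$ into its interior. Its fixed point $\alpha^*(t,e,R_d,\omega_d)$ is $C^1$ and vanishes at $e=0$.

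Adjoin the equations $\dot R_d=\widehat\omega_dR_d$ and $\dot\omega_d=\alpha^*$ to the closed loop. The derivative $\dot\alpha^*$ along this system is a continuous function of $(t,e,R_d,\omega_d)$. It vanishes on $\{e=0\}$, because $\dot e=0$ and $\alpha^*\equiv0$ there. We can thus choose $\nu>0$ so that, for $|e|\le2\nu$ and $|\omega_d|\le\beta$, the fixed point is defined and

$$|\Psi(\vartheta)v|<\beta,\qquad |\alpha^*|\le\beta,\qquad |\dot\alpha^*|\le\beta .$$

Take $y_0$ so small that stability guarantees $|e|\le\nu$ for every reference in the class. Solve the enlarged system from $e(0)=(y_0,0,0,0)$ and $\omega_d(0)=0$. Equation (24) says that $\omega_d-\Psi(\vartheta)v$ is constant, so $\omega_d=\Psi(\vartheta)v$.

Suppose that $|e|$ first reaches $2\nu$ at a time $\tau$. Extend the reference beyond $\tau$ by $\alpha(t)=\alpha(\tau)e^{-(t-\tau)}$. The extension satisfies (23), so stability gives $|e(\tau)|\le\nu$, a contradiction. The solution therefore exists for all time, and its reference satisfies (23). By (20), $y-P\vartheta$ is constant. ∎

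## 5. Discussion

The two local objectives of Gajbhiye and Banavar (2015) can be met together, almost globally and in finite time, provided the reference has bounded angular velocity and uniformly continuous angular acceleration. Among the classes $\mathcal R(L,\mu)$, Theorem 2 identifies exactly those that one causal stable law can track. The reason is visible in (16). At time scale $h$, the oscillation moves the corrected position error at a rate of order $A^2h^3$, while variations of the reference acceleration act at a rate of order $\mu(h)Ah^3$. An amplitude with $\mu(h)\ll A(h)\to0$ exists precisely when $\mu(0+)=0$.

The result has limitations. The law requires the full state and the exact model, and we have not proved robustness of the kind established for position tracking by Madhushani et al. (2017). The oscillation frequency grows without bound as the error vanishes, although the amplitude of the torque correction tends to zero. The torque is bounded along each solution, but no bound independent of the initial state is imposed. The constants have not been optimized, and no simulations are reported. Finally, the design uses spin about the vertical, so it does not cover a sphere that cannot spin or a robot with two rotors.

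## Appendix

### Construction of $S$

This is the Gramian construction of Korobov (1979). Let $\phi(\sigma)=e^{-\sigma N}b$, whose entries are $\phi_n=(-\sigma)^{4-n}/(4-n)!$, and put

$$G=\int_0^\infty e^{-\sigma}\phi\phi^T\,d\sigma>0 .$$

We have $d\phi/d\sigma=-N\phi$ and $\sigma\,d\phi/d\sigma=(D-I)\phi$. Integration by parts gives

$$NG+GN^T=bb^T-G,\qquad DG+GD=G+\int_0^\infty\sigma e^{-\sigma}\phi\phi^T\,d\sigma\ge G.$$

By the first identity, $N-bb^TG^{-1}=-G(N^T+I)G^{-1}$. This companion matrix therefore has characteristic polynomial $(\lambda+1)^4$, so $b^TG^{-1}=K$. Hence $EG+GE^T=-G-bb^T\le-G$. Any sufficiently large multiple of $G^{-1}$ satisfies (8).

### Proof of Lemma 1

(a) If $X\ne0$, then $|\bar X|\to\infty$ as $h\to0$. If $X=0$, then $\zeta$ is a nonzero constant and $|\bar\zeta|\to\infty$. In both cases $\tilde U\to\infty$.

At a point where $\tilde U=1$, the variables $\bar X$ and $\bar\zeta$ are bounded by (11). Write $\partial=h\,d/dh$. Using $\mu\le2\varepsilon^3A$, we find

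$$\partial\bar X=-(D+\gamma I)\bar X,\qquad \partial\bar\zeta=-(4+2\gamma)\bar\zeta+O(\varepsilon^3).$$

Thus $\partial s$, $\partial Z$ and $\partial F$ are $O(1)$, and $\partial Y=-(D+\gamma I)Y+O(\varepsilon)$. It follows that

$$\partial\tilde U=-Y^T(SD+DS+2\gamma S)Y-(4+2\gamma)\,s\cdot\bar\zeta+O(\varepsilon).$$

This expression is $O(1)$, which is the lower bound in (13). Convexity of $\Phi$ gives $s\cdot\bar\zeta\ge\Phi(\bar\zeta)$. By (8),

$$\partial\tilde U\le-|Y|_S^2-\Phi(\bar\zeta)+O(\varepsilon)=-1+O(\varepsilon)\le-\tfrac12 .$$

Every crossing of the level $1$ is therefore strictly downward, so there is at most one.

(b) Periodicity is immediate. Consider a point with $(X,\zeta)\ne0$. If $U>1$ at $h_0$, then $H=h_0$ near this point. Otherwise, (13) and the implicit function theorem give a local $C^1$ root $h^*$ of $U=1$, and part (a) gives $H=\min\{h^*,h_0\}$ nearby. Hence $H$ and $k$ are locally Lipschitz.

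For fixed $h\le h_0$, (11) shows that $H<h$ for all sufficiently small $(X,\zeta)\ne0$, uniformly in $t$. For these states, (11) also gives $k=O(A(h))$. Since $A(h)\to0$ as $h\to0$, the feedback is continuous at zero.

It remains to prove (14), and we may assume $X_1\ne0$. For every $\zeta$ we have $|\bar X|_S\le2$ at the scale $h=H$. This follows from $X\in\mathcal B$ if $H=h_0$, and from (11) otherwise. At this scale,

$$|X_1|\le2Ah^4,\qquad \partial_\zeta U=O\Big(\frac1{A^2h^4}\Big),\qquad \partial_\zeta W=O\Big(\frac1{Ah^4}\Big).$$

Where $U=1$, the computation in (a) gives $h\partial_hW=O(A)$, and (13) gives $|\partial_\zeta h^*|\le2h|\partial_\zeta U|$. Elsewhere $H$ is locally constant. The chain rule therefore yields $\partial_\zeta k=O\big(1/(Ah^4)\big)$ for almost every $\zeta$, and so $|X_1|\,|\partial_\zeta k|\le C$ almost everywhere. Since $\zeta\mapsto k(t,X,\zeta)$ is locally Lipschitz on all of $\mathbb R^2$, this proves (14). ∎
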